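# A Characterization of When State Information Suffices in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Centralized training exposes the true state to the learner. State-based critics try to use it to train history-based policies without modeling observations or histories, and they are known to be biased. In this paper, we determine when *any* method can succeed on these terms. We introduce the *splicing number*, which depends only on the state dynamics. We show that policies can be learned under every observation model, from a number of episodes polynomial in the horizon, the inverse accuracy and the log-size of the policy class, if and only if the splicing number is polynomial. When it is, pieces of logged episodes can be reassembled into on-policy trajectories of any decentralized policy, and the bias is bounded by a measurable abort rate. When it is not, even exact knowledge of the state dynamics is insufficient: there is a process that forgets its past in two steps, has binary actions and observations, and requires exponentially many episodes. Finally, we show that setting the state is far more powerful than seeing it, and characterize its cost up to quasi-polynomial factors.

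## 1 Introduction

Centralized Training for Decentralized Execution is attractive because states are usually simpler than histories. The state is Markov, while histories are long, private, and produced by sensors that may be hard to model. Methods in the line of COMA (Foerster et al. 2018) and MADDPG (Lowe et al. 2017) therefore give the state to the critic. Lyu et al. (2022) showed that a critic which sees only the state can bias the policy gradient, and they related its empirical success to properties of the environment. Their result concerns one estimator. It leaves open whether the underlying hope is justified:

> For which state dynamics does access to the state make history-based policies learnable, with no assumption on the observations?

We answer this question with a necessary and sufficient condition.

First, we show that the state suffices whenever trajectories can be cut into pieces that one exploration policy covers. The *splicing number* measures how well this can be done. Given the state dynamics, it is the only property of the environment, besides the horizon, that enters our bound. The numbers of states, observations, agents and joint actions do not appear. The bound remains polynomial if the actors generate all the data and states are revealed only after each episode.

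Second, we prove the converse, which is our main result. If any algorithm learns with polynomially many episodes under all observation models, then the splicing number is polynomial. No other use of the state enlarges the class of learnable dynamics.

We also study simulators that can be placed in a chosen state. There, coverability of the state process suffices for a quasi-polynomial bound, whereas seeing the state can still require exponentially many episodes. All our results concern sample complexity, not running time.

## 2 Related Work

The bias of state-based critics was identified by Baisero and Amato (2022) and Lyu et al. (2022), who repair it with a history-state critic. Later variants condition on partial privileged signals (Ebi et al. 2025) or on the actor's memory (Louette et al. 2026). Lambrechts, Ernst, and Mahajan (2025) show that the state removes an aliasing error of linear critics. All these critics still represent a function of the history or memory.

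Lee et al. (2023) and Cai et al. (2024) prove polynomial sample complexity with state access. For general POMDPs, their bounds either grow with the number of observations or require a class containing the observation model together with low-rank transitions. Amortila et al. (2024) ask when tractability of the state dynamics transfers to the observed problem. They assume that one observation determines the state and that a class containing the decoder is given. They show that pushforward coverability is then sufficient, and give a general reduction when states are seen in hindsight. We make no assumption on the observations, and our condition is also necessary. Theorem 3 shows that no such general reduction exists in our setting.

Learning against a policy class goes back to Kearns, Mansour, and Ng (1999), with bounds exponential in the horizon. For MDPs, Jia et al. (2023) fix the policy class and take the worst case over dynamics. Krishnamurthy, Li, and Sekhari (2025) show that coverability (Xie et al. 2023) does not suffice when the dynamics are unknown. We instead fix the state dynamics and take the worst case over observation models and policy classes.

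Our sampler builds on trajectory stitching (Fonteneau et al. 2010) and per-state rejection sampling (Mandel et al. 2016; Tang et al. 2022). Its cuts resemble the regeneration times of Nummelin (1978). The proofs also use the balance heuristic (Veach and Guibas 1995), Scheffé tests (Devroye and Lugosi 2001), coverability potentials (Xie et al. 2023), XOR secret sharing, midpoint recursion (Savitch 1970), and averaging over all combinations of samples (Aitchison 2019). To our knowledge, the characterizations are new.

## 3 Preliminaries

### 3.1 Dec-POMDPs

We separate a finite-horizon Dec-POMDP into three parts. All sets are finite but may be arbitrarily large.

- The **state process** $M$ has disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$ with $H\ge2$, joint actions $\mathbf A=\prod_i\mathcal A_i$ with $\{0,1\}\subseteq\mathcal A_1$, and transitions $\mathcal T(s_t\mid s_{t-1},a_{t-1})$. The initial distribution is $\mathcal T(\cdot\mid s_0,a_0)$ for fixed symbols $s_0,a_0$.
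- The **observation model** draws a joint observation $o_t\sim\mathcal O(\cdot\mid s_t)$ before the agents act.
- The **return** $G\in[0,1]$ is a function of the trajectory $\tau=(s,o,a)_{1:H}$.

Observations that depend on $(s_t,a_t)$ are modeled by an intermediate step with state $(s_t,a_t)$. Unknown rewards are modeled as a component of the observation that $G$ reads.

Under a joint policy $\pi$, each agent acts on its own history. We write $\pi(a_t\mid h_t)$ for the joint action probability, $P^\pi$ for the trajectory law, and $J(\pi)=\mathbb E^\pi[G]$.

A *deterministic controller* chooses $a_t$ as a function of $s_{1:t}$. A *controller* is a mixture of these. Every joint policy acts as a controller: draw its random seeds, and one observation for each state, in advance. We write $P^\sigma(s_I)$ for the probability that controller $\sigma$ visits the states $s_I$ at the times $I$.

### 3.2 Centralized Training with State Information

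A learner knows $M$, $G$, the observation alphabet, and a finite class $\Pi$ of joint policies. It does not know $\mathcal O$. During training it chooses joint actions using everything seen so far, including the current state. It outputs a joint policy $\hat\pi$, not necessarily in $\Pi$.

Let $N(M;\epsilon,m)$ be the least $N$ such that, for every alphabet, every $G$ and every $\Pi$ with $|\Pi|\le m$, some learner using $N$ episodes achieves
$$\mathbb E\,J(\hat\pi)\ \ge\ \max_{\pi\in\Pi}J(\pi)-\epsilon\qquad\text{for every }\mathcal O .$$
We call $\epsilon$ the learner's *error*. Testing each policy separately costs about $m/\epsilon^2$ episodes. We ask when the dependence on $m$ can be polylogarithmic, as in supervised learning.

A *hindsight learner* is more restricted. It runs only policies from $\Pi$ and sees the states after each episode. This is the access that a critic has.

Finally, $M^+$ denotes $M$ followed by one extra step whose state is an independent fair coin. This guarantees at least one decision, guessing the coin, for which observations can matter.

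## 4 Sufficiency and Necessity of Splicing

A *splicing scheme* consists of a controller $\beta$ and a set $\mathcal C$ of pairs of consecutive states that contains every pair $(s_0,s_1)$. We cut a trajectory before each time $t$ with $(s_{t-1},s_t)\in\mathcal C$. This divides it into *pieces*. The piece on times $l,\dots,r$ is *$K$-covered* if
$$w\ \doteq\ \frac{\prod_{t=l}^r\mathcal T(s_t\mid s_{t-1},a_{t-1})}{P^\beta(s_{l:r})}\ \le\ K,\tag{1}$$
with $0/0=0$. The numerator is conditional on the preceding state and action. The denominator is the probability of finding the same states in an unrelated episode.

**Definition.** The *splicing number* $K_\epsilon(M)$ is the least $K\ge1$ for which some scheme has the following property: under every controller, all pieces are $K$-covered with probability at least $1-\epsilon$.

Long pieces are costly if the agents can steer them in many ways. Cuts are costly if the next state reveals a lot about the previous one. The splicing number is small when both costs can be kept low at once.

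### 4.1 Sufficiency Analysis

Observations are independent given the states. A logged piece therefore carries correctly distributed observations into whichever history it is attached to, and $\mathcal O$ cancels from the likelihood ratio.

**Theorem 1.** *Let $K=K_\epsilon(M)$, let $\beta$ be the controller of a scheme attaining it, and let $m\ge2$.*

*(a) There is a sampler that takes any joint policy $\pi$ and a batch of $O(H^4K/\epsilon^2)$ episodes of $\beta$, and either aborts or returns a trajectory. It does not use $\mathcal O$. It returns each $\tau$ with probability at most $P^\pi(\tau)$, and aborts with probability at most $2\epsilon$. Consequently,*
$$N(M;5\epsilon,m)=O\!\left(H^4K\epsilon^{-4}\log(m/\epsilon)\right).$$

*(b) A hindsight learner achieves error $10\epsilon$ with $\mathrm{poly}(H,K,1/\epsilon)\log m$ episodes.*

*(Proof in Appendices B.1 and B.2.)*

The sampler's output law is the on-policy law with some mass removed. The removed mass is the abort probability, which gives the following.

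**Corollary 1.1.** *Suppose $\|\sum_t\nabla\log\pi(a_t\mid h_t)\|\le B$. Evaluate $G\sum_t\nabla\log\pi(a_t\mid h_t)$ on the sampler's output, and use zero on abort. This estimate of $\nabla J$ has bias at most $B$ times the abort probability.*

Knowledge of $M$ can be replaced by a model class over states alone.

**Corollary 1.2.** *Suppose $M$ is unknown but lies in a known finite class $\mathcal M$ on common state and action sets, and every member satisfies $K_\epsilon\le(\kappa/\epsilon)^c$ for all $\epsilon\in(0,1)$. For fixed $c$, error $\epsilon$ is achievable with $\mathrm{poly}(\kappa,H,|\mathbf A|,1/\epsilon,\log|\mathcal M|,\log|\Pi|)$ episodes, using state-based exploration (proof in Appendix B.3).*

The following condition is often easy to check.

**Proposition 1.** *Divide the horizon into blocks of length at most $k$. Suppose that at the first time $t$ of each block, $\mathcal T(s_t\mid s,a)\le C\mu_t(s_t)$ for all $s,a,s_t$ and some distribution $\mu_t$. Then $K_\epsilon(M)\le324\,C^3H^5|\mathbf A|^{k-1}/\epsilon^4$ (proof in Appendix A).*

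The case $k=1$ is pushforward coverability. It includes transitions of rank $d$, with $C=d$. Indeed, take a maximum-volume basis among the rows of the transition matrix (Awerbuch and Kleinberg 2008). By Cramer's rule, every row combines these with coefficients in $[-1,1]$, so it is at most their sum.

**Example.** In Dec-Tiger, the state is *left*, *right*, or, once a door is opened, *done*. Let $\beta$ listen forever with probability $2/3$, and otherwise open a door at once. After the first step, each state has probability $1/3$. Cutting everywhere gives $K_\epsilon\le3$ for every horizon, whatever the agents hear. Thus the domain in which Lyu et al. (2022) exhibit the bias of state values is one in which state information suffices.

### 4.2 Necessity Analysis

One might hope that a better critic or more adaptive exploration would succeed where splicing fails. This is not so.

**Theorem 2.** *Let $\kappa\ge2$ and $c\ge1$. If $N(M^+;\epsilon,m)\le(\kappa\log(m)/\epsilon)^c$ for all $\epsilon\in(0,1)$ and $m\ge3$, then*
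$$K_\epsilon(M)\le(c\kappa H/\epsilon)^{O(c^2)}\qquad\text{for all }\epsilon\in(0,1)$$
*(proof in Appendices B.4 and B.5).*

An observation model can split a secret among the states of a path, so that it stays hidden until every one of those states has been visited. A successful learner must therefore be able to assemble paths of any controller from the states it has seen. We show that strongly dependent consecutive states almost never come from different episodes. The remaining transitions form the cuts of a splicing scheme.

Cutting before the coin gives $K_\epsilon(M^+)\le K_\epsilon(M)$. Theorems 1 and 2 therefore yield the characterization.

**Corollary 2.1.** *For state processes $M_1,M_2,\dots$ with horizons polynomial in $n$, the following are equivalent.*

1. *$K_\epsilon(M_n)\le\mathrm{poly}(n,1/\epsilon)$.*
2. *$N(M_n^+;\epsilon,m)\le\mathrm{poly}(n,1/\epsilon,\log m)$.*
3. *Hindsight learners achieve error $\epsilon$ on $M_n^+$ with $\mathrm{poly}(n,1/\epsilon)\log m$ episodes.*

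**Example.** Consider a single-agent *relay* domain with binary actions. Let $v_0,\dots,v_H$ be independent uniform strings of $3H$ bits, and let $s_t=(v_{t-1},v_t,a_{t-1})$. The return is $1$ if $a_H$ equals the first bit of $v_H$, and $0$ otherwise.

The fully observed problem is trivial. For fixed actions, $s_{t+2}$ is independent of $s_t$. The *coverability*
$$C_{\rm cov}\doteq\max_t\sum_{s\in\mathcal S_t}\max_\sigma P^\sigma(s_t=s)$$
is $2$. However, consecutive states share a string that almost never recurs, so there is no cheap place to cut.

**Theorem 3.** *For $H\ge5$, the relay domain has a class $\Pi$ of $2^{H-1}$ policies and a family of binary observation models with the following properties. Under each model, some policy in $\Pi$ has value $1$. Every learner using fewer than $2^{H-4}$ episodes has $\mathbb E J(\hat\pi)<3/4$ under some model in the family (proof in Appendix B.6).*

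## 5 Setting the State

Some simulators can be placed in any state and asked for an observation. Define $N^{\rm set}(M;\epsilon,m)$ like $N$, but count queries $o\sim\mathcal O(\cdot\mid s)$ at states of the learner's choice.

For times $I$ and a set $F\subseteq\prod_{t\in I}\mathcal S_t$, an *$\epsilon$-packing* of $F$ is a family of disjoint subsets of $F$, each of which contains $s_I$ with probability at least $\epsilon$ under some controller. These controllers can be taken deterministic. Let $D_\epsilon(M)$ be the largest size of an $\epsilon$-packing with $|I|\le2$.

**Theorem 4.** *For $m\ge2$ and $\theta=\epsilon/(400H)$,*
$$N^{\rm set}(M;\epsilon,m)\le\big(HD_\theta(M)/\epsilon\big)^{O(\log H)}\log m .$$
*Conversely, $N^{\rm set}(M^+;\epsilon/4,D)\ge\sqrt{\epsilon D/8}-1$ for $D=D_\epsilon(M)$. Moreover, $D_\epsilon(M)\le4C_{\rm cov}^2/\epsilon^2$ (proof in Appendix B.7).*

Adding the coin at most doubles $D_\epsilon$, so $D_\epsilon$ characterizes quasi-polynomial learnability in this model. In the relay domain, $H^{O(\log H)}$ queries achieve what requires $2^{H-4}$ episodes.

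## 6 Discussion

### 6.1 Advantage of State Information

A state value averages over the histories that reach a state, which erases the value of information. Splicing keeps each history intact. It uses the state only to decide which logged observations may come next. This is why one data set can serve exponentially many history-based policies, with no learned function of the history other than the actors.

### 6.2 Limits of State Information

Fast mixing, easy exploration and exact knowledge of the state dynamics do not make the state sufficient. The proof of Theorem 3 is also unchanged if all the $v_t$ are equal, which models a layout drawn once per episode. When the splicing number is large, a polynomial guarantee needs something more. It could come from an assumption on the observations or policies, a suitable class of history-state critics, or stronger simulator access.

Our own results also have limits. The polynomial exponents are not optimized, and finding a scheme or maximizing over $\Pi$ may be computationally hard. Theorem 2 uses very large observation alphabets, although Theorem 3 needs only one bit. We do not know whether the $\log H$ exponent in Theorem 4 is necessary.

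## 7 Conclusion

We characterized the state dynamics for which centralized training learns history-based policies under every observation model with polynomially many episodes. They are exactly those with a polynomial splicing number. For these dynamics, the information available to a state-based critic is enough. For all others, no way of using that information gives such a guarantee.

## Appendix A: Packing and Covering

We repeatedly use the following fact. For any controller $\sigma$ and any distribution $\mu$ on $\mathcal S_t$,
$$P^\sigma\big[\mu(s_t)>P^\sigma(s_t)/\theta\big]\le\theta.\tag{2}$$

**Lemma 1.** *Suppose $F\subseteq\prod_{t\in I}\mathcal S_t$ has no $\theta$-packing of size $m$. Let $l=\min I$ and $C=m^2/\theta$. There is a controller $\beta$ such that every deterministic controller $\sigma$ satisfies*
$$P^\sigma\big[s_I\in F,\ P^\sigma(s_I)>CP^\beta(s_I)\big]\le2\theta,\tag{3}$$
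$$P^\sigma\big[s_I\in F,\ P^\sigma(s_l)\,P^\sigma(s_I\mid s_{1:l})>CP^\beta(s_I)\big]\le2\theta.\tag{4}$$

*Proof.* Choose controllers $\sigma_1,\sigma_2,\dots$ for as long as possible so that
$$E_i=\Big\{z\in F:\ P^{\sigma_i}(z)>\frac m\theta\sum_{j<i}P^{\sigma_j}(z)\Big\}$$
satisfies $P^{\sigma_i}(E_i)>2\theta$. For $j<i$ we have $P^{\sigma_j}(E_i)\le\theta/m$. If $m$ controllers were chosen, the sets $E_j\setminus\bigcup_{j<i\le m}E_i$ would be a $\theta$-packing of size $m$. So the process stops earlier. The uniform mixture $\beta$ of the chosen controllers satisfies (3). If none was chosen, any $\beta$ does.

For (4), let $f(u)$ be the conditional probability of its event given the prefix $s_{1:l}=u$. For each state $s$ that $\sigma$ can reach at time $l$, let $u(s)$ maximize $f$ among reachable prefixes ending in $s$. Let $\sigma'$ follow $\sigma$ until it reaches $s_l$, and then continue as $\sigma$ would after $u(s_l)$. By the Markov property,
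$$P^{\sigma'}(s_I)=P^\sigma(s_l)\,P^\sigma(s_I\mid u(s_l)).$$
So (3) for $\sigma'$ says $\sum_sP^\sigma(s_l=s)f(u(s))\le2\theta$. This sum is at least $\mathbb E^\sigma f$. ∎

*Proof of Proposition 1.* Let $\theta=\epsilon/(3H)$, and cut at the first time $l$ of each block. Each member of a $\theta$-packing of $\mathcal S_l$ has $\mu_l$-mass at least $\theta/C$. Lemma 1 thus applies with some $m\le2C/\theta$, and gives a controller $\beta_l$. Fix a deterministic $\sigma$. By (2) and (3), except with probability $3H\theta=\epsilon$, every block satisfies
$$\mathcal T(s_l\mid s_{l-1},a_{l-1})\le C\mu_l(s_l)\le CP^\sigma(s_l)/\theta\le4C^3\theta^{-4}P^{\beta_l}(s_l).$$
Let $\beta$ pick a block uniformly, follow $\beta_l$ until time $l$, and then act uniformly. For any actions,
$$P^\beta(s_{l:r})\ge H^{-1}|\mathbf A|^{-(k-1)}P^{\beta_l}(s_l)\prod_{t=l+1}^r\mathcal T(s_t\mid s_{t-1},a_{t-1}).$$
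Combining the two bounds proves the claim. ∎

## Appendix B: Proofs

### B.1 The Splicing Sampler

Fix a scheme attaining $K=K_\epsilon(M)$. For a *segment* $z=(s,o)_{l:r}$, let
$$\nu(z)=P^\beta(s_{l:r})\prod_{t=l}^r\mathcal O(o_t\mid s_t).$$
A *source of rate $\alpha$* is a procedure that, given $(l,r)$, returns each segment $z$ with probability $\alpha\psi(z)\nu(z)$ and otherwise returns nothing. The rate $\alpha$ is known, while $\psi(z)\in[0,1]$ need not be. Running $\beta$ once is a source with $\alpha=\psi=1$.

A *batch* contains $n$ independent *offers* for each $l\in[H]$. An offer draws $r$ uniformly from $[H]$ and, if $r\ge l$, calls the source on $(l,r)$. The batch does not depend on $\pi$.

Let $\chi(s,a)$ be the probability that the transition from $(s,a)$ is a cut, with $\chi=1$ at time $H$. For a trajectory prefix $u$, let $\chi(u)$ be its value at the last state and action. Having built a prefix $u$ through time $l-1$, the sampler proceeds as follows.

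1. For each segment offered at $l$, run $\pi$ on its observations, continuing from $u$, to draw $a_{l:r}$.
2. Discard it unless there is a cut at $l$, there is no cut in $l+1,\dots,r$, and (1) holds. Otherwise accept it with probability $\chi(s_r,a_r)\,w/K$.
3. Let $X$ be the number of accepted pieces, and let $\bar X=n\alpha\chi(u)/(HK)$. Append at most one of them, choosing each with probability $1/\max(X,\bar X)$. With the remaining probability, abort.

**Lemma 2.** *The sampler returns each $\tau$ with probability at most $P^\pi(\tau)$. It aborts with probability at most*
$$\epsilon+\mathbb E^\pi\!\!\sum_{\text{covered pieces}}\!\!(1-\psi(z))+H\sqrt{HK/(\alpha n)}.\tag{5}$$

*Proof.* Let $q(y\mid u)$ be the probability under $P^\pi$ that the next piece is $y=(z,a_{l:r})$, given $u$ and a cut at $l$. For $y$ with the cut pattern of step 2,
$$\chi(u)\,q(y\mid u)=\chi(s_r,a_r)\prod_{t=l}^r\mathcal T(s_t\mid s_{t-1},a_{t-1})\,\mathcal O(o_t\mid s_t)\,\pi(a_t\mid h_t).$$
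The offers at $l$ are independent of $u$. Hence the number $X_y$ of accepted copies of $y$ satisfies
$$\mathbb EX_y=\bar X\,q(y\mid u)\,\psi(z)\,\mathbf 1\{y\text{ is covered}\}.$$
So $y$ is appended with probability at most $\mathbb EX_y/\bar X\le q(y\mid u)$. Multiplying over pieces proves the first claim. It also shows that the sampler reaches $u$ with probability at most $P^\pi(u)\chi(u)$, and only if all pieces of $u$ are covered.

Since $X$ is binomial with mean at most $\bar X$, the probability of aborting at $u$ is
$$\mathbb E(1-X/\bar X)_+\le(1-\mathbb EX/\bar X)+\bar X^{-1/2}.$$
Multiply by $P^\pi(u)\chi(u)$ and sum over the prefixes that the sampler can reach. The first term contributes at most the probability that some piece is the first uncovered one, which is at most $\epsilon$, plus the middle term of (5). The second contributes at most $\sqrt{HK/(\alpha n)}$ for each $l$. ∎

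*Proof of Theorem 1(a).* Use $\beta$ as the source, with $n=\lceil H^3K/\epsilon^2\rceil$. Then (5) is at most $2\epsilon$. Draw $O(\epsilon^{-2}\log(m/\epsilon))$ batches. For each $\pi\in\Pi$, run the sampler once on every batch and average $G$, counting aborts as zero. By Hoeffding's inequality and a union bound, with probability $1-\epsilon$ every average lies in $[J(\pi)-3\epsilon,J(\pi)+\epsilon]$. The policy with the largest average has error at most $5\epsilon$. ∎

### B.2 Learning in Hindsight

Here we prove Theorem 1(b), by building a source from policies in $\Pi$. Set
$$k^*=\lceil H^2K/\epsilon\rceil+1,\quad\alpha=\frac{\epsilon}{2k^*H^2},\quad n=\Big\lceil\frac{H^3K}{\alpha\epsilon^2}\Big\rceil,\quad n'=\Big\lceil\frac{2HK}{\alpha\epsilon}\Big\rceil.$$

Let $\lambda_\pi(z)$ be the probability under $\pi$ that $(s,o)_{l:r}=z$ and inequality (1) holds on $l,\dots,r$. Given the prefix $u$ before $l$, this probability is $\nu(z)\rho_{\pi,u}(z)$, where
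$$\rho_{\pi,u}(z)=\sum_{a_{l:r}}w\,\mathbf 1\{w\le K\}\prod_{t=l}^r\pi(a_t\mid h_t)\ \in[0,K].$$
The learner can compute $\rho$ without knowing $\mathcal O$.

**The source.** Given a list $\pi_1,\dots,\pi_k$ with $k\le k^*$, run $n'$ episodes, each with a uniformly chosen policy from the list. Let $\hat R$ be the average of their $n'$ functions $\rho_{\pi,u}$. Pick one episode uniformly. If its segment $z$ satisfies (1) with the logged actions, return $z$ with probability $\min(1,\alpha/\hat R(z))$.

Conditioning on the policies and prefixes shows that $z$ is returned with probability $\nu(z)\,\mathbb E\min(\hat R(z),\alpha)$. This is a source of rate $\alpha$ with $\psi=\mathbb E\min(\hat R/\alpha,1)$.

On the support of $\nu$, let $R=\mathbb E\hat R=\sum_j\lambda_{\pi_j}/(k\nu)$. If $R(z)\ge2\alpha$, then $\operatorname{Var}\hat R\le KR/n'$ and Chebyshev's inequality give
$$1-\psi(z)\le\frac{4K}{n'R(z)}\le\frac\epsilon H .$$
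Let $E$ be the set of segments, over all intervals, with $R<2\alpha$. By (5), the sampler for $\pi$ aborts with probability at most $3\epsilon+\lambda_\pi(E)$.

**The learner.** Start with any one policy in the list. In each round, use $O(\epsilon^{-2}\log(k^*m/\epsilon))$ fresh batches to estimate every policy's abort probability and mean sampled return. With probability $1-\epsilon$, all estimates in the first $k^*$ rounds are accurate to $\epsilon$. If some estimated abort probability exceeds $6\epsilon$, add that policy to the list. Otherwise output the policy with the best estimated return.

An added policy has $\lambda_\pi(E)>2\epsilon$, whereas $\sum_j\lambda_{\pi_j}(E)\le2\alpha kH^2\le\epsilon$. So each addition increases $\sum_z\max_j\lambda_{\pi_j}(z)$ by more than $\epsilon$. This sum is at most $H^2K$, because $\lambda_\pi\le K\nu$. The learner therefore stops within $k^*$ rounds. At that point all abort probabilities are at most $7\epsilon$, and all return estimates lie in $[J-8\epsilon,J+\epsilon]$. The error is at most $10\epsilon$. ∎

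### B.3 Unknown State Dynamics

Here we prove Corollary 1.2. It suffices to find, with probability $1-\epsilon$, a model $\hat M\in\mathcal M$ whose trajectory law is within total variation $\eta$ of that of $M$ under every controller. We then run Theorem 1(a) for $\hat M$. If this uses at most $N$ episodes and $\eta=\epsilon/(N+2)$, the error in $M$ is at most $7\epsilon$. Rescaling $\epsilon$ gives the claim.

Let $\zeta=\eta/(8H)$, $K'=(\kappa/\zeta)^c$, $k^*=\lceil4|\mathbf A|H^3K'/\eta\rceil+1$ and $\alpha=\eta/(32k^*H)$. Keep a set of candidates, initially $\mathcal M$. In round $k$, look for a controller $\sigma_k$ under which two candidates differ by more than $\eta$. If there is none, output any candidate. Otherwise run $\sigma_k$ for $O(\alpha^{-2}\log(k^*|\mathcal M|/\epsilon))$ episodes. Keep the candidates that match, to within $\alpha$, the empirical frequency of every event $\{P^{\sigma_k}_{M'}>P^{\sigma_k}_{M''}\}$ with $M',M''\in\mathcal M$.

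With probability $1-\epsilon$, in each of the first $k^*$ rounds, $M$ survives and all survivors are within $2\alpha$ of $M$ under $\sigma_k$. We bound the number of rounds on this event.

In round $k$, some candidate is more than $\eta/2$ from $M$ under $\sigma_k$. Let $e_k(s,a)$ be the total variation error of its transition from $(s,a)$. Let $d_k(s,a)$ be the probability that $\sigma_k$ visits $(s,a)$ in $M$. Sums below run over times $0,\dots,H-1$. A step-by-step coupling gives $\sum d_ke_k>\eta/2$. For $j<k$, the triangle inequality bounds each time's contribution to $\sum d_je_k$ by twice the distance between trajectory laws. Hence $\sum d_je_k\le4H\alpha$.

Take a scheme for $M$ at level $\zeta$, and let $d_k'$ be the part of $d_k$ due to trajectories whose pieces are all $K'$-covered. Under any controller, a given $s_{l:r}$ occurs as a covered piece with probability at most $K'P^\beta(s_{l:r})$. Summing over intervals gives $d_k'(s,a)\le H^2K'P^\beta(s)$. Thus $\Phi_k=\sum_{s,a}\max_{j\le k}d_j'$ is at most $|\mathbf A|H^3K'$. For $k\le k^*$,
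$$\Phi_k-\Phi_{k-1}\ge\sum e_k\Big(d'_k-\sum_{j<k}d'_j\Big)\ge\frac\eta2-H\zeta-4kH\alpha\ge\frac\eta4 .$$
So fewer than $k^*$ rounds are run. ∎

### B.4 Hiding a Coin along a Path

A *path* is a state sequence of $M$. An *explorer* runs episodes of $M$, choosing each episode's deterministic controller from the earlier paths and its private randomness. Its *trace* is the set of paths all of whose states it has visited, possibly in different episodes.

**Lemma 3.** *Let $B_1,\dots,B_m$ be sets of paths, and let $\sigma_1,\dots,\sigma_m$ be deterministic controllers with $P^{\sigma_j}(B_j)\ge\theta$. Let $N=N(M^+;\theta/4,m)+1$. There is an $N$-episode explorer whose trace, for each $j$, meets $B_j$ with probability at least $\theta/8$.*

*Proof.* We build a task on $M^+$. The return is $1$ if agent 1's last action equals the coin $b$, and $0$ otherwise. Let $\Xi$ be a set of size at least $8N^2/\theta$. Draw independent uniform key bits $k(x,\xi,t)$ for all paths $x$, all $\xi\in\Xi$ and all $t\in[H]$. For each $j\in\{0,\dots,m\}$, with $B_0=\emptyset$, the keys define an observation model that we call *world $j$*.

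- At a state $s\in\mathcal S_t$, all agents observe $s$ and every key $k(x,\xi,t)$ with $x_t=s$.
- At the coin state $b$, the sensor draws a uniform $\xi$. All agents observe $\xi$ and, for every path $x$, the bit
$$y(x)=\bigoplus_{t=1}^Hk(x,\xi,t)\ \oplus\ b\cdot\mathbf 1\{x\in B_j\}.$$

Policy $\pi_j$ follows $\sigma_j$, which is possible because every agent sees the states of $M$. It then guesses $y(x)\oplus\bigoplus_tk(x,\xi,t)$ for its own path $x$. In world $j\ge1$, its value is at least $1/2+\theta/2$.

Run a learner with error $\theta/4$ for $\Pi=\{\pi_1,\dots,\pi_m\}$, and then run its output for one test episode. In world $j\ge1$, the test is won with probability at least $1/2+\theta/4$. In world 0, the observations are independent of the coin, so it is won with probability $1/2$.

Fix $j\ge1$. Call a transcript of these $N$ episodes *blind* if its values of $\xi$ are distinct and its trace misses $B_j$. Consider a blind transcript, a value $\xi$ drawn in it, and a path $x\in B_j$. Some state $x_t$ was never visited. So the key $k(x,\xi,t)$ was never displayed, and it affects only the bit $y(x)$ shown with this $\xi$. Flip one such key for each $x\in B_j$ and each $\xi$ drawn with coin 1. This is a bijection between the key tables consistent with the transcript in world 0 and those consistent with it in world $j$. Averaged over keys, each blind transcript is therefore equally likely in the two worlds. It follows that
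$$\frac12+\frac\theta4\le\frac12+\Pr_0[\text{not blind}]\le\frac12+\Pr_0[\text{trace meets }B_j]+\frac\theta8 .$$
World 0 does not depend on $j$, and an explorer can simulate its keys, coins and observations with private randomness. ∎

We use Lemma 3 through the following consequence. Suppose $F$ has a $\theta$-packing of size $m$. Suppose also that the trace of every $N$-episode explorer, restricted to the times $I$, contains at most $N^2$ elements of $F$ with probability at least $1-\theta/16$. The members of a packing are disjoint. Counting how many of them the trace meets gives $m\theta/8\le N^2+m\theta/16$, that is,
$$m\le16N^2/\theta.\tag{6}$$

### B.5 Necessity of Splicing

Here we prove Theorem 2. For $\theta\in(0,1)$, let $m_\theta$ be the least $m$ with
$$m>16\big(N(M^+;\theta/4,m)+1\big)^2/\theta.$$
The hypothesis and the inequality $\log m\le4c\,m^{1/(4c)}$ give $m_\theta\le(c\kappa/\theta)^{O(c)}$. Set, in this order,
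$$\theta=\frac{\epsilon}{5H^2},\quad N=N(M^+;\tfrac\theta4,m_\theta)+1,\quad\eta=\frac{\theta}{64NH},$$
$$C=\frac{m_\theta^2}{\theta},\quad C'=\frac{m_\eta^2}{\eta},\quad L=\frac{32N^2HC'^2}{\theta}.$$

**Step 1: states and pairs are covered.** The trace of $n$ episodes, restricted to one or two times, has at most $n^2$ elements. By (6) at accuracy $\eta$, the set $\mathcal S_t$ has no $\eta$-packing of size $m_\eta$. By (6) at accuracy $\theta$, the set $\mathcal S_{t-1}\times\mathcal S_t$ has no $\theta$-packing of size $m_\theta$. Lemma 1 gives distributions $\mu_t$ on states and $\lambda_t$ on pairs ($t\ge2$) such that, for every deterministic $\sigma$,
$$P^\sigma\big[P^\sigma(s_t)>C'\mu_t(s_t)\big]\le2\eta,\tag{7}$$
$$P^\sigma\big[P^\sigma(s_{t-1})\,\mathcal T(s_t\mid s_{t-1},a_{t-1})>C\lambda_t(s_{t-1},s_t)\big]\le2\theta.\tag{8}$$

**Step 2: the cuts.** For $t\ge2$, call $(s,s')\in\mathcal S_{t-1}\times\mathcal S_t$ *linked* if
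$$\lambda_t(s,s')>L\,\mu_{t-1}(s)\,\mu_t(s').$$
Let $\mathcal C$ consist of all other pairs of consecutive states, including the pairs $(s_0,s_1)$. The linked pairs have mass at most $1/L$ under $\mu_{t-1}\otimes\mu_t$.

**Step 3: linked states come from the same episode.** Consider any $N$-episode explorer, and let $s_t^e$ be its state at time $t$ of episode $e$. Call $s_t^e$ *typical* if its conditional probability, given the private randomness and the earlier episodes, is at most $C'\mu_t(s_t^e)$. By (7), all states are typical except with probability $2\eta NH=\theta/32$.

Let $e\ne f$. Conditioning first on everything before the later of the two episodes gives
$$\Pr\big[s_{t-1}^e=s,\ s_t^f=s',\ \text{both typical}\big]\le C'^2\mu_{t-1}(s)\,\mu_t(s').$$
Summing over linked pairs and over $e,f,t$ gives at most $N^2HC'^2/L=\theta/32$. So, with probability at least $1-\theta/16$, no two states from different episodes form a linked pair.

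**Step 4: uncut sequences are covered.** Let $F_{l,r}$ be the set of sequences $s_{l:r}$ whose consecutive pairs are all linked. On the event of Step 3, every element of $F_{l,r}$ in the trace lies within a single episode, so there are at most $N$ of them. By (6), $F_{l,r}$ has no $\theta$-packing of size $m_\theta$. Lemma 1 gives a controller $\beta_{l,r}$ such that, for every deterministic $\sigma$,
$$P^\sigma\Big[s_{l:r}\in F_{l,r},\ P^\sigma(s_l)\prod_{t=l+1}^r\mathcal T(s_t\mid s_{t-1},a_{t-1})>CP^{\beta_{l,r}}(s_{l:r})\Big]\le2\theta.\tag{9}$$
Let $\beta$ be the uniform mixture of the at most $H^2$ controllers $\beta_{l,r}$.

**Step 5: the scheme works.** Fix a deterministic $\sigma$. Exclude the events in (8) and (9), and the event in (2) for each $\mu_t$. Their total probability is at most $5H^2\theta=\epsilon$.

Consider a piece on $l,\dots,r$. If $l\ge2$, then $(s_{l-1},s_l)$ is not linked, so
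$$\mathcal T(s_l\mid s_{l-1},a_{l-1})\le\frac{CL\,\mu_{l-1}(s_{l-1})\,\mu_l(s_l)}{P^\sigma(s_{l-1})}\le\frac{CL}{\theta^2}P^\sigma(s_l).$$
If $l=1$, the left side equals $P^\sigma(s_1)$, so the final bound still holds. Since $s_{l:r}\in F_{l,r}$ and the event in (9) does not occur,
$$\prod_{t=l}^r\mathcal T(s_t\mid s_{t-1},a_{t-1})\le\frac{C^2LH^2}{\theta^2}P^\beta(s_{l:r}).$$
Mixtures of deterministic controllers inherit the same guarantee. Hence $K_\epsilon(M)\le C^2LH^2/\theta^2$.

Finally, $m_\theta$, $N$ and $1/\eta$ are at most $(c\kappa H/\epsilon)^{O(c)}$. Therefore $m_\eta$, and with it the whole bound, is at most $(c\kappa H/\epsilon)^{O(c^2)}$. ∎

### B.6 The Relay Domain

Here we prove Theorem 3. Draw a uniform password $p\in\{0,1\}^{H-1}$. For $1\le t<H$ and each string $v$, draw an independent uniform bit $k_t(v)$. Let $k_0\equiv0$, and let $k_H(v)$ be the first bit of $v$. If $t=1$ or $a_{t-1}=p_{t-1}$, the observation at $s_t$ is $k_{t-1}(v_{t-1})\oplus k_t(v_t)$. Otherwise it is a fresh fair coin.

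Policy $\pi_p$ plays $p$ and then outputs the XOR of its observations. The XOR telescopes to $k_H(v_H)$, so $J(\pi_p)=1$. Let $\Pi$ contain $\pi_p$ for every password.

Run the learner and then one test episode, for $N\le2^{H-4}$ episodes in total. Compare this with a null model in which all observations are fair coins, where the test is won with probability $1/2$. Call a transcript *blind* if no episode plays $p$ and no $v_t$ repeats across episodes.

In a blind transcript, each episode uses fresh keys. Its $H$ key differences are thus uniform subject to their parity, and at least one of them is replaced by a fair coin. Every observation sequence then has likelihood $2^{-H}$, as in the null model. Blind transcripts are therefore equally likely in both models.

In the null model, $p$ is independent of the transcript. So the transcript fails to be blind with probability at most $N2^{-(H-1)}+HN^22^{-3H}\le1/8+1/16$. On average over $p$ and the keys, the test is won with probability at most $11/16<3/4$. ∎

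### B.7 Setting the State

Here we prove Theorem 4.

**Lower bound.** The proof of Lemma 3 applies to queries. The trace is formed from the queried states and the test episode, and $N=N^{\rm set}(M^+;\epsilon/4,D)+1$. There are at most $N$ draws of $\xi$ and at most $N$ states at each time. The trace meets each member of the packing with probability at least $\epsilon/8$, and it meets at most $N^2$ members. Hence $N^2\ge\epsilon D/8$.

**Coverability.** Packings at a single time have size at most $C_{\rm cov}/\epsilon$. For $l<r$, let $p(s,s')$ be the largest probability of reaching $s'\in\mathcal S_r$ from $s\in\mathcal S_l$, and let $C(s)=\sum_{s'}p(s,s')$. Following $\sigma$ until $l$ and then aiming for $s'$ is a controller, so $\mathbb E^\sigma C(s_l)\le C_{\rm cov}$. Thus $C(s_l)\le2C_{\rm cov}/\epsilon$ except with probability $\epsilon/2$. Consider the measure
$$\max_\sigma P^\sigma(s_l=s)\ p(s,s')\ \mathbf 1\{C(s)\le2C_{\rm cov}/\epsilon\}.$$
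Its total mass is at most $2C_{\rm cov}^2/\epsilon$, and it gives mass at least $\epsilon/2$ to each member of an $\epsilon$-packing. This proves the bound on $D_\epsilon$.

**Upper bound, step 1: a proposal over paths.** Regard times $0$ and $H+1$ as having one fixed state each. Split $[0,H+1]$ recursively at rounded midpoints, down to unit intervals. This produces a family $\mathcal J$ of $2H+1$ intervals, and each $t\in[H]$ splits exactly one interval $[l_t,r_t]$. Let $\mathrm{anc}(t)$ consist of $t$ and the midpoints used on the way to $[l_t,r_t]$. It has at most $\lceil\log_2(H+1)\rceil$ elements. Call $U\subseteq[H]$ *closed* if it contains $\mathrm{anc}(t)$ for each $t\in U$.

For $[l,r]\in\mathcal J$, apply Lemma 1 to all pairs at the times $\{l,r\}$, with $m=D_\theta+1$. Let $\phi_{l,r}(s_r\mid s_l)$ be the conditional law under the resulting controller, chosen arbitrarily where it is undefined. Let $K_1=(D_\theta+1)^2/\theta^2$. By (2) and (4), every deterministic $\sigma$ satisfies
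$$P^\sigma(s_r\mid s_{1:l})\le K_1\,\phi_{l,r}(s_r\mid s_l)\tag{10}$$
except with probability $3\theta$. With $l=l_t$ and $r=r_t$, define
$$\Phi_t(s_r\mid s_l)=\sum_{s_t}\phi_{l,t}(s_t\mid s_l)\,\phi_{t,r}(s_r\mid s_t),\qquad q_t(s_t\mid s_l,s_r)=\frac{\phi_{l,t}\,\phi_{t,r}}{\Phi_t},$$
where $q_t$ is an arbitrary distribution if $\Phi_t=0$. The proposal is $q(s_{1:H})=\prod_tq_t$.

**Step 2: the proposal covers closed sets.** Call a path *good* for $\sigma$ if (10) holds on all of $\mathcal J$, and $\Phi_t\le(K_1/\theta)\phi_{l_t,r_t}$ for all $t$. Given the prefix through $l_t$, the probability that (10) holds on $[l_t,r_t]$ while the second condition fails at $t$ is at most $\sum_{s_r}\theta\Phi_t=\theta$. So paths are good except with probability $3\theta(2H+1)+H\theta\le10H\theta$.

A closed set $U$ divides $[0,H+1]$ into a family $\mathcal J_U\subseteq\mathcal J$ of $|U|+1$ intervals. Both conditional laws in (10) equal $1$ on the last interval. Applying (10) from right to left gives
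$$P^\sigma(s_U,\text{good})\le K_1^{|U|}\prod_{[l,r]\in\mathcal J_U}\phi_{l,r}.$$
Whenever the left side is positive, telescoping gives
$$q(s_U)=\prod_{t\in U}q_t=\prod_{[l,r]\in\mathcal J_U}\phi_{l,r}\ \prod_{t\in U}\frac{\phi_{l_t,r_t}}{\Phi_t}.$$
Hence $P^\sigma(s_U,\text{good})\le K_2^{|U|}q(s_U)$, where $K_2=K_1^2/\theta$.

Now view a policy $\pi$ as a random deterministic controller, by drawing its seeds and one observation per state in advance. Let $\gamma(\tau)\le P^\pi(\tau)$ be the probability that the trajectory is $\tau$ and its path is good for the drawn controller. For $z=(s,o)_{1:H}$, let $\tilde q(z)=q(s)\prod_t\mathcal O(o_t\mid s_t)$. Averaging the last bound over the observations drawn in advance gives
$$\gamma(z_U)\le K_2^{|U|}\,\tilde q(z_U)\qquad\text{for every closed }U.\tag{11}$$

**Step 3: the estimator.** Work down the recursion. For each $t$ and each index tuple in $[n]^{\mathrm{anc}(t)}$, draw a fresh state from $q_t$, given the two endpoint states selected by that tuple. Query one observation there. This takes at most $Hn^{\lceil\log_2(H+1)\rceil}$ queries, none of which depends on $\pi$. Each $j\in[n]^H$ selects a sequence $z^j$ with law $\tilde q$. Define
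$$W(z)=\frac1{q(s)}\sum_{a_{1:H}}G(\tau)\prod_t\mathcal T(s_t\mid s_{t-1},a_{t-1})\,\pi(a_t\mid h_t),\qquad Z=n^{-H}\sum_jW(z^j).$$
The learner can compute $Z$ without knowing $\mathcal O$. For the analysis, define $W'$ and $Z'$ by inserting the factor $\gamma(\tau)/P^\pi(\tau)$ in the sum. By (11) with $U=[H]$, the measure $\gamma$ is supported where $\tilde q>0$. Therefore
$$Z'\le Z,\qquad J(\pi)-10H\theta\le\mathbb EZ'\le\mathbb EZ\le J(\pi).$$

For $j,j'\in[n]^H$, let $U$ be the set of $t$ such that $j$ and $j'$ agree on $\mathrm{anc}(t)$. This set is closed, and a given $U$ arises for at most a fraction $n^{-|U|}$ of the pairs. The sequences $z^j$ and $z^{j'}$ agree on $U$ and are conditionally independent given $z_U$. By (11),
$$\mathbb E\big[W'(z^j)W'(z^{j'})\big]\le\sum_{z_U}\frac{\gamma(z_U)^2}{\tilde q(z_U)}\le K_2^{|U|}.$$
Pairs with $U=\emptyset$ are independent. For $n\ge HK_2$, it follows that
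$$\operatorname{Var}Z'\le(1+K_2/n)^H-1\le2HK_2/n .$$

Let $\delta=\epsilon/5$, so that $10H\theta=\delta/8$, and take $n=\lceil16HK_2/\delta^2\rceil$. By Chebyshev's and Markov's inequalities, each of the bounds $|Z'-\mathbb EZ'|\le\delta$ and $Z-Z'\le\delta$ holds with probability at least $7/8$. So $|Z-J(\pi)|\le2\delta$ with probability at least $3/4$.

The median of $O(\log(m/\delta))$ independent repetitions is accurate to $2\delta$ for all $\pi\in\Pi$, except with probability $\delta$. The policy with the largest median has error at most $5\delta=\epsilon$. Since $n=\mathrm{poly}(H,D_\theta,1/\epsilon)$, the query bound follows. ∎
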